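# A curvature threshold for error bounds of regularized gap functions for weak vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the regularized gap function of a weak vector variational inequality with a locally Lipschitz mapping on a closed convex set $K\subseteq R^n$. Suppose that at each non-solution, for one weight attaining the gap, the scalarized mapping has norm at least $\nu$ and derivative at least $\mu$ along the residual direction. The derivative includes a correction from the regularizing term, which vanishes when that term is a multiple of the squared distance. We prove that the square root of the gap function has a global error bound, with an explicit modulus, whenever $\mu+\kappa\nu>0$, where $\kappa\ge0$ is the strong convexity modulus of $K$. Thus $\mu$ may be negative, and neither coercivity nor a restriction on the regularization parameter is needed. For the squared distance and $n\ge2$, this threshold is exact on every $K$ other than a point or $R^n$. Below it some smooth problem has no error bound, and at it no modulus is uniform.

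**MSC:** 49K40; 90C31; 90C33

**Keywords:** error bound; regularized gap function; weak vector variational inequality; strongly convex set

## 1 Introduction

Let $K\subseteq R^n$ be a closed convex set with more than one point, let $C\subseteq R^m$ be a closed convex pointed cone with nonempty interior, and let $F:K\to R^{m\times n}$ be locally Lipschitz. The weak vector variational inequality (WVVI), which goes back to Giannessi [1], asks for $x^*\in K$ with

$$F(x^*)(x-x^*)\notin-\operatorname{int}C,\quad\forall x\in K.$$

For $m=1$ and $C=R_+$ it is the usual variational inequality (VI).

An error bound estimates the distance to the solution set by a computable quantity. Bounds of this kind for (WVVI) were obtained in [2–5], and for strongly monotone (VI) in [6, 7]. Li [8, Theorem 3.1] replaced strong monotonicity by a condition on the Jacobian along the residual direction only. That theorem assumes that $F$ is continuously differentiable, that the regularizing term satisfies (P1)–(P5) below, and that every scalarization $F_\xi=F^T\xi$ is coercive. It also requires

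$$\min_\xi\mu_\xi>\gamma(\alpha-2\beta)\ge0,\qquad \mu_\xi:=\inf\langle d,\nabla F_\xi(x)d\rangle, \tag{1}$$

where the infimum is over non-solutions $x$, the vector $d$ is the unit residual direction at $x$, and $\gamma,\alpha,\beta$ are the parameters of the regularizing term. Li and Ng [9] and Li, Meng and Yang [10] used related positivity conditions for D-gap functions of nonsmooth (VI). Level-set error bounds for nonmonotone (VI) appear in [11], and error bounds for linear vector optimization in [12]. The conditions in [6–10] ask for a positive modulus and take no account of the curvature of $K$. In optimization, curvature of the feasible set is known to compensate for missing convexity when the gradient does not vanish [13, 14]. We borrow this idea.

We show that (1) can be replaced by $\mu+\kappa\nu>0$. Here $\kappa$ measures the curvature of $K$, while $\mu$ and $\nu$ bound from below the directional quantity in (1) and $\|F_\xi(x)\|$, for a single minimizing weight $\xi$ at each point. Coercivity and differentiability are not needed. The modulus is explicit and is never larger than that of [8] when the latter applies. The passage from a descent estimate to an error bound is standard [15, 16]. However, under our hypothesis the residual direction can be an *ascent* direction of the gap function. We therefore apply the descent argument to the sum of the gap function and a convex function built from the normals of $K$.

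Section 2 treats (VI) and proves, for the squared distance, that the threshold is exact. Section 3 contains the main result, Theorem 3.1, and a version for smooth mappings that uses curvature only at the solutions.

## 2 A global error bound of (VI)

Let $f:K\to R^n$ be locally Lipschitz. In this section $S$ is the set of $x\in K$ with $-f(x)\in N_K(x)$, where $N_K$ is the normal cone. A function $g\ge0$ on $K$ has a *global error bound with modulus* $\tau$ if $d(x,S)\le\tau g(x)$ for all $x\in K$. We write $t_+=\max\{t,0\}$.

For $K\ne R^n$, let $\kappa\ge0$ be the largest number such that

$$\langle v,y-z\rangle\ge\frac\kappa2\|v\|\|y-z\|^2,\quad\forall y,z\in K,\ v\in N_K(y). \tag{2}$$

For $K=R^n$ put $\kappa=0$. If $\kappa>0$ and $\|v\|=1$, then (2) says that $K$ lies in the ball with center $y-v/\kappa$ and radius $1/\kappa$. In that case $K$ is strongly convex [17], compact, and of diameter at most $2/\kappa$. A ball of radius $R$ has $\kappa=1/R$.

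For $\gamma>0$, the generalized regularized gap function [18, 19] is

$$f_\gamma(x):=\max_{z\in K}\{\langle f(x),x-z\rangle-\gamma\varphi(x,z)\}.$$

As in [8], the function $\varphi:R^n\times R^n\to R$ always satisfies the following conditions, with $\alpha,\beta>0$.

(P1) $\varphi$ is continuously differentiable.

(P2) $\varphi\ge0$, and $\varphi(x,y)=0$ exactly when $x=y$.

(P3) $\varphi(x,y')-\varphi(x,y)\ge\langle\nabla_2\varphi(x,y),y'-y\rangle+\beta\|y'-y\|^2$ for all $x,y,y'$.

(P4) $\nabla_2\varphi(x,\cdot)$ is Lipschitz with constant $\alpha$ for all $x$.

Put $a:=\gamma\alpha/2$ and $b:=\gamma\beta$. Let $y=y(x)$ be the unique maximizer in $f_\gamma(x)$, and set

$$w:=y-x,\qquad v:=-f(x)-\gamma\nabla_2\varphi(x,y).$$

We call $w$ the residual. Optimality of $y$ means that $v\in N_K(y)$, so $\langle v,w\rangle\ge0$. For $w\neq0$ define

$$q(x):=\limsup_{t\downarrow0}\frac{\langle f(x+tw)-f(x),w\rangle}{t\|w\|^2}+\gamma\,\frac{\langle\nabla_1\varphi(x,y)+\nabla_2\varphi(x,y),w\rangle}{\|w\|^2}. \tag{3}$$

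The last term vanishes when $\varphi$ depends only on $y-x$. The remaining assumption on $\varphi$ in [8] is the following.

(P5) The last term of (3) is nonnegative.

If $f$ is smooth and (P5) holds, then $q(x)\ge\langle d,\nabla f(x)d\rangle$ with $d=w/\|w\|$.

We first collect elementary facts, whose smooth versions are well known [6, 18].

**Proposition 2.1** *For $x\in K$ the following statements hold.*

(i) *$b\|w\|^2\le f_\gamma(x)-\langle v,w\rangle\le a\|w\|^2$ and $\|v+f(x)\|\le2a\|w\|$.*

(ii) *$y(x)$ depends continuously on the pair $(x,f(x))$. Moreover, $x\in S\iff w=0\iff f_\gamma(x)=0$.*

(iii) *If $x\notin S$, then*
$$\liminf_{t\downarrow0}\frac{f_\gamma(x+tw)-f_\gamma(x)}t\le-q(x)\|w\|^2-\langle v,w\rangle.$$

*Proof* We have

$$f_\gamma(x)-\langle v,w\rangle=\gamma\big[\varphi(x,x)-\varphi(x,y)-\langle\nabla_2\varphi(x,y),x-y\rangle\big],$$

and $\nabla_2\varphi(x,x)=0$ by (P2). Hence (i) follows from (P3) and (P4).

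Let $y$ and $y'$ be the maximizers for the pairs $(x,p)$ and $(x',p')$. Adding their optimality conditions and using (P3) gives

$$2b\|y-y'\|\le\|p-p'\|+\gamma\|\nabla_2\varphi(x,y)-\nabla_2\varphi(x',y)\|,$$

which proves continuity. If $x\in S$, then $f_\gamma(x)=0$ by definition. This implies $w=0$ by (i), and $w=0$ implies $-f(x)=v\in N_K(x)$.

For (iii), let $x_t=x+tw$ and $y_t=y(x_t)$. Using $y_t$ as a test point in $f_\gamma(x)$, we obtain

$$f_\gamma(x_t)-f_\gamma(x)\le\langle f(x_t)-f(x),x_t-y_t\rangle+t\langle f(x),w\rangle-\gamma[\varphi(x_t,y_t)-\varphi(x,y_t)].$$

Since $y_t\to y$ and $f(x_t)-f(x)=O(t)$, the right side equals

$$-\langle f(x_t)-f(x),w\rangle+t\langle f(x)-\gamma\nabla_1\varphi(x,y),w\rangle+o(t).$$

Substituting $f(x)=-v-\gamma\nabla_2\varphi(x,y)$ gives (iii). □

The moduli below are expressed through the function

$$\tau(s,A):=\begin{cases}2\sqrt A/s,&0<s\le2A,\\ 1/\sqrt{s-A},&s>2A>0.\end{cases}$$

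It is nondecreasing in $A$, and $s\,\tau(s,A)$ is nondecreasing in $s$. Furthermore,

$$2r\sqrt{E+Ar^2}\le\tau(s,A)\,(sr^2+E),\quad\forall r,E\ge0. \tag{4}$$

Indeed, for $s\le2A$ use $2\sqrt{Ar^2}\sqrt{E+Ar^2}\le2Ar^2+E$. For $s>2A$ use $2\sqrt{(s-A)r^2}\sqrt{E+Ar^2}\le sr^2+E$.

Given $\mu\in R$ and $\nu\ge0$, we write from now on

$$\sigma:=\mu+\kappa\nu,\qquad A:=a+\frac{\kappa\nu}2,$$

and, for $\sigma>0$,

$$\bar\tau:=\begin{cases}\tau(\mu,a),&\kappa=0,\\ \tau(\sigma,A)+\dfrac{4a}{\sigma\sqrt b},&\kappa>0.\end{cases}$$

The next proposition is the main step. We state it so that it applies to both (VI) and (WVVI).

**Proposition 2.2** *Let $g:K\to[0,\infty)$ and $y:K\to K$ be continuous, and suppose that the zero set $Z$ of $g$ is the fixed point set of $y$. Let $\sigma>0$, and if $\kappa>0$ assume $Z\ne\emptyset$. Suppose that for each $x\in K\setminus Z$, with $w=y(x)-x$, some $v\in N_K(y(x))$ satisfies*

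(a) *$b\|w\|^2\le g(x)-\langle v,w\rangle\le a\|w\|^2$;*

(b) *$\liminf_{t\downarrow0}t^{-1}[g(x+tw)-g(x)]\le-\mu\|w\|^2-\langle v,w\rangle$;*

(c) *$\|v\|\ge\nu-2a\|w\|$.*

*Then $Z\ne\emptyset$, and for all $x\in K$,*

$$\Big(1-\frac{2a\kappa}{\sigma\sqrt b}\sqrt{g(x)}\Big)\,d(x,Z)\le\tau(\sigma,A)\sqrt{g(x)},\qquad d(x,Z)\le\bar\tau\sqrt{g(x)}. \tag{5}$$

*Proof* Fix $x_0\in K\setminus Z$ and put $\rho=\sqrt{g(x_0)/b}$ and $\theta=2a\kappa\rho/\sigma$. If $\theta\ge1$, then $\kappa>0$ and the first inequality is trivial. So let $\theta<1$, and set

$$h:=\kappa(\nu-2a\rho)_+,\qquad s:=\mu+h,\qquad A_h:=a+h/2.$$

Then $0<(1-\theta)\sigma\le s\le\sigma$ and $A_h\le A$. Therefore

$$\tau(s,A_h)\le\frac{\tau(\sigma,A)}{1-\theta}. \tag{6}$$

If $h=0$, let $\Omega=K$ and $\psi=0$. If $h>0$, let $\Omega=\{x\in K:\|y(x)-x\|\le\rho\}$ and

$$\psi(z):=\sup\Big\{\langle v',z-y'\rangle+\frac h2\|z-y'\|^2:\ y'\in K,\ v'\in N_K(y'),\ \kappa\|v'\|\ge h\Big\}.$$

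In both cases $\Omega$ is closed, and it contains $x_0$ by (a). The function $\psi$ is finite and nonpositive on $K$ by (2). Also $\psi-\frac h2\|\cdot\|^2$ is convex and lower semicontinuous, being a supremum of affine functions. Put $V=g+\psi$.

Let $x\in\Omega\setminus Z$ and $r=\|w\|$. If $h>0$, then (c) shows that the pair $(y(x),v)$ is admissible in the definition of $\psi$. Thus, in both cases,

$$E:=\langle v,w\rangle+\psi(x)-\frac h2r^2\ge0.$$

By (a),

$$\Big(b+\frac h2\Big)r^2\le V(x)\le E+A_hr^2. \tag{7}$$

The strong convexity of $\psi$ and the inequality $\psi(y(x))\le0$ give

$$\psi(x+tw)\le(1-t)\psi(x)-\frac h2t(1-t)r^2,\quad 0\le t\le1.$$

Combining this with (b), and then using (4) and (7), we get

$$\begin{aligned}\liminf_{t\downarrow0}\frac{V(x+tw)-V(x)}t&\le-\mu r^2-\langle v,w\rangle-\psi(x)-\frac h2r^2\\&=-sr^2-E\le-\frac{2r\sqrt{V(x)}}{\tau(s,A_h)}.\end{aligned} \tag{8}$$

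Now let $0<c<1/\tau(s,A_h)$. The function $W=\sqrt{V_+}$ is lower semicontinuous and nonnegative on the closed set $\Omega$. Ekeland's principle [20] provides $x\in\Omega$ with

$$W(x)+c\|x-x_0\|\le W(x_0),\qquad W(x)\le W(z)+c\|z-x\|,\quad\forall z\in\Omega. \tag{9}$$

Suppose that $x\notin Z$. By (7) and (9),

$$0<(b+h/2)r^2\le V(x)\le g(x_0)=b\rho^2.$$

If $h>0$, this forces $r<\rho$. Hence in both cases $x+tw\in\Omega$ for small $t>0$, by the continuity of $y$. For small $t$, (9) then gives $W(x+tw)\ge W(x)-ctr>0$, so that

$$V(x+tw)\ge V(x)-2ctr\sqrt{V(x)}.$$

This contradicts (8). Thus $x\in Z$, and $c\,d(x_0,Z)\le W(x_0)\le\sqrt{g(x_0)}$. Letting $c\uparrow1/\tau(s,A_h)$ and using (6) proves the first inequality in (5).

For $\kappa=0$ the two inequalities in (5) coincide. For $\kappa>0$ we have $d(x_0,Z)\le2/\kappa$, so $\theta\,d(x_0,Z)\le4a\rho/\sigma$. Adding this to the first inequality gives the second. □

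**Remark 2.1** The proof uses only (2), not the maximality of $\kappa$. So $\kappa$ may be replaced by any smaller nonnegative number. In particular, if $\mu>0$, the modulus $\tau(\mu,a)$ is valid on every $K$.

**Theorem 2.1** *Suppose that $q(x)\ge\mu$ and $\|f(x)\|\ge\nu$ for all $x\in K\setminus S$, and that $\mu+\kappa\nu>0$. Then $S\neq\emptyset$, and (5) holds with $g=f_\gamma$ and $Z=S$. In particular, $\sqrt{f_\gamma}$ has a global error bound with modulus $\bar\tau$.*

*Proof* If $\kappa>0$, then $K$ is compact, and a continuous (VI) on a compact convex set has a solution [21]. The other hypotheses of Proposition 2.2 follow from Proposition 2.1. □

We turn to the converse. It requires a point at which the curvature of $K$ is close to $\kappa$. The following statement is an infinitesimal form of a characterization of strongly convex sets by Balashov and Golubev [22]. We include a proof. Let $P$ denote the projection onto $K$, and let $\delta(p)=d(p,K)$.

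**Proposition 2.3** *Let $n\ge2$, $K\ne R^n$ and $\kappa'>\kappa$. Then $P$ is differentiable at some $p\notin K$ with $\|P'(p)\|>1/(1+\kappa'\delta(p))$.*

*Proof* The map $P$ is nonexpansive and is the gradient of a convex function. So $P'$ exists almost everywhere, and wherever it exists it is symmetric with eigenvalues in $[0,1]$. For $p\notin K$ it annihilates $u(p)=(p-P(p))/\delta(p)$, because $P$ is constant along that direction.

Suppose the assertion fails, and put $R=1/\kappa'$. Outside $K$, the function $\Phi=\frac12(\delta+R)^2$ has the locally Lipschitz gradient $(\delta+R)u$. Almost everywhere there,

$$\nabla^2\Phi=\Big(1+\frac R\delta\Big)(I-P')-\frac R\delta uu^T\succeq I,$$

since $P'u=0$ and $\|P'\|\le R/(R+\delta)$.

Let $u_0\in N_K(y_0)$ be a unit vector, and put $c=y_0-Ru_0$. The function $\Phi-\frac12\|\cdot-c\|^2$ is convex on the half-space $\{p:\langle u_0,p-y_0\rangle>0\}$, which does not meet $K$. Its value and its gradient vanish at $y_0+u_0$. Hence $\|p-z\|+R\ge\|p-c\|$ for all $p$ in this half-space and all $z\in K$. Taking $p=c+tu$ with $t\to\infty$, we find that the support function $s_K$ of $K$ satisfies

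$$s_K(u)\le\langle c,u\rangle+R\|u\|\quad\text{whenever }\langle u,u_0\rangle>0. \tag{10}$$

Equality holds on the ray through $u_0$.

In particular, $s_K$ is finite, hence subdifferentiable, on the open half-space in (10). Every vector in that half-space is therefore normal to $K$ at some point. Since $n\ge2$, any two unit vectors are joined by finitely many steps through acute angles. Thus every unit vector is normal to $K$, and $s_K$ is finite and continuous.

By (10), the continuous function $R\|\cdot\|-s_K$ has at each nonzero point a local affine minorant that touches it there. It is therefore convex on every segment avoiding the origin, and by continuity on all of $R^n$. So these minorants are global, and (10) holds for all $u$. This means that $K$ lies in the ball with center $y_0-Ru_0$ and radius $R$, for every pair $(y_0,u_0)$. Hence $\kappa\ge\kappa'$, a contradiction. □

Let $\mathcal F(\mu,\nu)$ be the class of continuously differentiable maps $f:R^n\to R^n$ that satisfy

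$$\langle d,\nabla f(x)d\rangle\ge\mu\|d\|^2,\qquad\|f(x)\|\ge\nu,\qquad\forall x\in K,\ d\in R^n,$$

and are coercive on $K$. Coercivity means that, for each $z\in K$, $\langle f(x),x-z\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$ in $K$. For $\bar x\in S$ define the local modulus

$$\ell(f,\bar x):=\limsup_{K\setminus S\ni x\to\bar x}\frac{d(x,S)}{\sqrt{f_\gamma(x)}},$$

taken to be $0$ if no such $x$ exist near $\bar x$.

**Theorem 2.2** *Let $\gamma\varphi(x,y)=a\|x-y\|^2$, $\mu\in R$ and $\nu\ge0$. If $\nu>0$, assume that $n\ge2$ and $K\ne R^n$. Let $\ell^*$ be the supremum of $\ell(f,\bar x)$ over all $f\in\mathcal F(\mu,\nu)$ and their solutions $\bar x$.*

(i) *If $\mu+\kappa\nu<0$, then $\ell(f,\bar x)=\infty$ for some $f\in\mathcal F(\mu,\nu)$ and some solution $\bar x$.*

(ii) *If $\mu+\kappa\nu=0$, then $\ell^*=\infty$.*

(iii) *If $\mu+\kappa\nu>0$, then $\ell^*\ge2\sqrt A/\sigma$, with equality when $\mu\le2a$.*

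*Proof* For $x,z\in K$ and $v'\in N_K(x)$, inequality (2) gives

$$\langle f(x),x-z\rangle\le\|f(x)+v'\|\|x-z\|-\frac\kappa2\|v'\|\|x-z\|^2.$$

Consequently,

$$f_\gamma(x)\le\frac{\|f(x)+v'\|^2}{4a+2\kappa\|v'\|}. \tag{11}$$

Below, a positive number divided by zero is read as $\infty$. If $\nu=0$, translate so that $0\in K$ and take $f(x)=\mu_+x+\|x\|^2x$. Then $f\in\mathcal F(\mu,0)$ and $S=\{0\}$. Inequality (11) with $v'=0$ gives $\ell(f,0)\ge2\sqrt a/\mu_+$, which proves all the lower bounds.

Now let $\nu>0$ and $\kappa'>\kappa$, and take $p$ from Proposition 2.3. Translate so that $P(p)=0$, and write $p=\delta_0u$ with $\delta_0>0$ and $\|u\|=1$. Put $D=P'(p)$ and $\lambda=\|D\|$. Define $k$ by $\lambda=1/(1+k\delta_0)$, so that $0\le k<\kappa'$. Set

$$\mu':=\max\{\mu,-\nu k\},\qquad L:=(|\mu'|+1)/\nu.$$

Consider $z\in K$ and $u'\in N_K(z)$ with $\|u'-u\|\le L\|z\|$. The vector $\eta=z+\delta_0(u'-u)$ is $O(\|z\|)$, and $z=P(p+\eta)=D\eta+o(\|z\|)$. Since $\langle\eta,D\eta\rangle\ge\|D\eta\|^2/\lambda$, we have

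$$\delta_0\langle u'-u,z\rangle=\langle\eta,z\rangle-\|z\|^2\ge(1/\lambda-1)\|z\|^2-o(\|z\|^2),$$

uniformly in $u'$. Hence there is a continuous nondecreasing function $\varepsilon$ on $[0,\infty)$, with $\varepsilon(0)=0$, such that all these pairs satisfy

$$\langle u'-u,z\rangle\ge\big(k-\varepsilon(\|z\|)\big)\|z\|^2. \tag{12}$$

Define $\omega(t)=t+\nu\int_1^2\varepsilon(jt)\,dj$. This function is nondecreasing and continuously differentiable for $t>0$, where it exceeds $\nu\varepsilon(t)$. Both $\omega(t)$ and $t\omega'(t)$ tend to $0$ as $t\downarrow0$. So $x\mapsto\omega(\|x\|)x$ is continuously differentiable with positive semidefinite Jacobian. Let

$$f(x):=-\nu u+\mu'\big(x-\langle u,x\rangle u\big)+\mu'_+\langle u,x\rangle u+\omega(\|x\|)x.$$

Then $\nabla f\succeq\mu'I\succeq\mu I$, and $f$ is coercive because $\omega(t)\ge t$. On $K$ we have $\langle u,x\rangle\le0$, so $\|f(x)\|\ge\langle f(x),-u\rangle\ge\nu$. Thus $f\in\mathcal F(\mu,\nu)$, and $0\in S$.

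The solution $0$ is isolated. Indeed, let $z\ne0$ be a solution with $\omega(\|z\|)\le1$. Then $u'=-f(z)/\nu$ belongs to $N_K(z)$, and $\|u'-u\|\le L\|z\|$. By (12),

$$\nu\big(k-\varepsilon(\|z\|)\big)\|z\|^2\le-\langle f(z)+\nu u,z\rangle\le-\big(\mu'+\omega(\|z\|)\big)\|z\|^2.$$

This is impossible, since $\mu'+\nu k\ge0$ and $\omega(\|z\|)>\nu\varepsilon(\|z\|)$.

Let $\zeta$ be a unit eigenvector of $D$ for the eigenvalue $\lambda>0$. It is orthogonal to $u$. As $t\downarrow0$,

$$z_t:=P(p+t\zeta)=\lambda t\zeta+o(t),\qquad u_t:=\frac{p+t\zeta-z_t}{\delta_0}=u+kz_t+o(t),$$

and $u_t\in N_K(z_t)$. It follows that

$$f(z_t)+\nu u_t=(\mu'+\nu k)z_t+o(t)=(\mu+\nu k)_+z_t+o(t).$$

For small $t$ we have $d(z_t,S)=\|z_t\|$. Applying (11) with $v'=\nu u_t$ gives

$$\ell(f,0)\ge\frac{2\sqrt A}{(\mu+\nu\kappa')_+}.$$

For (i), choose $\kappa'>\kappa$ with $\mu+\nu\kappa'\le0$. For (ii) and the lower bound in (iii), let $\kappa'\downarrow\kappa$.

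Finally, let $\sigma>0$. Theorem 2.1 and the first inequality in (5) give $\ell^*\le\tau(\sigma,A)$. This number equals $2\sqrt A/\sigma$ when $\mu\le2a$. □

**Remark 2.2** In the setting of Theorem 2.2 with $\sigma>0$ and $\mu\le2a$, the global modulus $\bar\tau$ is the best possible when $\kappa=0$. When $\kappa>0$ we have $\bar\tau\le6\sqrt A/\sigma$, so it is within a factor of three of the best possible.

The first example below shows why the gap function had to be modified in Proposition 2.2. The second shows that the other branch of $\tau$ is also attained.

**Example 2.1** Let $K=\{x\in R^2:\|x\|^2\le2x_2\}$, $\gamma\varphi(x,y)=\frac12\|x-y\|^2$ and $f(x)=(\mu x_1,1)$, where $-1\le\mu\le0$. Then $\kappa=\nu=1$, $q\ge\mu$ and $S=\{0\}$. Theorem 2.1 applies for every $\mu>-1$.

Let $x\to0$ along the boundary circle. Then $y(x)$ also lies on the circle, $\|v\|\to1$, and $\langle v,w\rangle=\frac12\|v\|\|w\|^2$. The gradient formula of [18], recalled in (14) below, gives

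$$\langle\nabla f_\gamma(x),w\rangle=-\mu w_1^2-\langle v,w\rangle=\big(-\mu-\tfrac12+o(1)\big)\|w\|^2.$$

So for $-1<\mu<-\frac12$, the residual is an ascent direction at points arbitrarily close to $S$.

At the threshold $\mu=-1$, inequality (11) with $v'=(x_1,x_2-1)$ gives $f_\gamma(x)\le\|x\|^4/16$ on the circle. Hence $\sqrt{f_\gamma}$ has no error bound.

**Example 2.2** Let $\gamma\varphi(x,y)=a\|x-y\|^2$, $\mu>2a$ and $\kappa,\nu\ge0$. Take

$$K=\{x\in R^2:\kappa\|x\|^2\le2x_1,\ \kappa\|x\|^2\le2x_2\},\qquad f(x)=\mu x+(0,\nu).$$

The set $K$ is a lens, or a quadrant if $\kappa=0$, and its constant in (2) is $\kappa$. Since $-f(x)+2ax\in-R^2_+=N_K(0)$, we have $y(x)=0$ for all $x\in K$, and $S=\{0\}$. On the boundary arc $\kappa\|x\|^2=2x_2$,

$$f_\gamma(x)=\nu x_2+(\mu-a)\|x\|^2=(\sigma-A)\|x\|^2.$$

Thus $\ell(f,0)=\tau(\sigma,A)$.

## 3 A global error bound of (WVVI)

From now on $S$ denotes the solution set of (WVVI). Fix $e\in\operatorname{int}C$, and let

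$$B:=\{\xi\in R^m:\langle\xi,e\rangle=1,\ \langle\xi,z\rangle\ge0\ \ \forall z\in C\}.$$

This set is compact and convex. For $\xi\in B$ put $F_\xi(x)=F(x)^T\xi$. Let $f_\gamma(x,\xi)$, $y(x,\xi)$ and $q(x,\xi)$ be the quantities of Section 2 for $f=F_\xi$. The regularized gap function of [2, 8] is

$$\phi_\gamma(x):=\min_{\xi\in B}f_\gamma(x,\xi).$$

We call a weight $\xi$ *active* at $x$ if it attains this minimum. The following lemma combines the usual scalarization of (WVVI) (*cf.* [23]) with a saddle point argument.

**Lemma 3.1** *The following statements hold.*

(i) *$\phi_\gamma$ is continuous and nonnegative on $K$, and its zero set is $S$.*

(ii) *If $\xi$ is active at $x$ and $w=y(x,\xi)-x$, then $\langle F_\eta(x),w\rangle\le\langle F_\xi(x),w\rangle$ for all $\eta\in B$.*

(iii) *All weights active at $x$ give the same point $y(x):=y(x,\xi)$. The map $y$ is continuous on $K$, and its fixed point set is $S$.*

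*Proof* By Proposition 2.1(ii), $y(x,\xi)$ and $f_\gamma(x,\xi)$ are jointly continuous. Since $B$ is compact, $\phi_\gamma$ is continuous. By separation, the convex set $F(x)(K-x)$ misses $-\operatorname{int}C$ exactly when some $\xi\in B$ satisfies $\langle F_\xi(x),z-x\rangle\ge0$ for all $z\in K$. The latter condition means $f_\gamma(x,\xi)=0$. This proves (i).

For (ii), let $\xi_t=\xi+t(\eta-\xi)$ and $y_t=y(x,\xi_t)$, where $0<t\le1$. Then

$$\phi_\gamma(x)\le f_\gamma(x,\xi_t)\le f_\gamma(x,\xi)+t\langle F_\eta(x)-F_\xi(x),x-y_t\rangle.$$

Since $f_\gamma(x,\xi)=\phi_\gamma(x)$, the inner product is nonnegative. Now let $t\downarrow0$.

If $\eta$ is also active, then (ii) shows that $y(x,\xi)$ attains the maximum defining $f_\gamma(x,\eta)$. So $y(x,\xi)=y(x,\eta)$. If $x_k\to x$, every cluster point of weights active at $x_k$ is active at $x$. Hence $y$ is continuous. The last claim follows from (i) and Proposition 2.1(ii). □

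**Theorem 3.1** *Let $F$ be locally Lipschitz, let $\varphi$ satisfy* (P1)–(P4)*, and let $\gamma>0$. Let $\mu\in R$ and $\nu\ge0$ satisfy*

$$\sigma=\mu+\kappa\nu>0.$$

*Suppose that at each $x\in K\setminus S$ some active weight $\xi$ satisfies*

$$q(x,\xi)\ge\mu,\qquad\|F_\xi(x)\|\ge\nu.$$

*Then $S\ne\emptyset$, and $\sqrt{\phi_\gamma}$ has a global error bound with modulus $\bar\tau$. Moreover, for all $x\in K$,*

$$\Big(1-\frac{2a\kappa}{\sigma\sqrt b}\sqrt{\phi_\gamma(x)}\Big)\,d(x,S)\le\tau\Big(\mu+\kappa\nu,\ a+\frac{\kappa\nu}2\Big)\sqrt{\phi_\gamma(x)}.$$

*Proof* We apply Proposition 2.2 to $g=\phi_\gamma$ and the map $y$ of Lemma 3.1. If $\kappa>0$, then $K$ is compact. The (VI) for any $F_\xi$ then has a solution, and this solution belongs to $S$.

Let $x\in K\setminus S$, take $\xi$ as in the hypothesis, and put $v=-F_\xi(x)-\gamma\nabla_2\varphi(x,y(x))$. Since $\phi_\gamma(x)=f_\gamma(x,\xi)$, Proposition 2.1(i) gives (a) and (c). Furthermore,

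$$\phi_\gamma(x+tw)-\phi_\gamma(x)\le f_\gamma(x+tw,\xi)-f_\gamma(x,\xi),$$

so Proposition 2.1(iii) gives (b). □

**Remark 3.1** If $F(x)=e\,f(x)^T$, then $F_\xi=f$ for all $\xi\in B$. So Theorem 2.2 and Remark 2.2 carry over to every ordering cone $C$.

**Corollary 3.1** *Let $F$ be continuously differentiable, let* (P5) *hold, and suppose that $\mu:=\inf_{\xi\in B}\mu_\xi>0$, with $\mu_\xi$ as in* (1)*. Then $\sqrt{\phi_\gamma}$ has a global error bound with modulus $\tau(\mu,a)$. If $\mu>\gamma(\alpha-2\beta)$, this modulus is at most the modulus*

$$\max\Big\{\frac{2\sqrt b}{\mu-2(a-b)},\ \frac2{\sqrt b}\Big\}$$

*of* [8, Theorem 3.1].

*Proof* The first assertion follows from Theorem 3.1 and Remark 2.1. For the second, note that $b\le a$. If $\mu>2a$, then $\tau(\mu,a)<1/\sqrt a\le1/\sqrt b$. If $\mu\le2a$, then $\mu(\sqrt a-\sqrt b)\le2\sqrt a\,(a-b)$. This rearranges to $2\sqrt a/\mu\le2\sqrt b/(\mu-2(a-b))$. □

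The constant $\kappa$ is zero as soon as $K$ is unbounded or has a segment in its boundary. For smooth $F$ one can use the curvature near a solution instead, at the cost of the explicit modulus. For $\bar x\in K$, $\bar v\in N_K(\bar x)$ and a unit vector $d$, let

$$\chi(\bar x,\bar v,d):=\inf\ \liminf_{k\to\infty}\frac{\langle v_k-v_k',y_k-x_k\rangle}{\|y_k-x_k\|^2}.$$

The infimum is over all sequences $x_k\ne y_k$ in $K$, $v_k\in N_K(y_k)$ and $v_k'\in N_K(x_k)$ such that

$$x_k,y_k\to\bar x,\qquad v_k,v_k'\to\bar v,\qquad\frac{y_k-x_k}{\|y_k-x_k\|}\to d.$$

It is $+\infty$ if there are no such sequences. By (2), $\chi(\bar x,\bar v,d)\ge\kappa\|\bar v\|$.

The next theorem follows the pattern of the limiting criteria for metric subregularity in [24], and $\chi$ plays the role of the curvature term in second-order optimality conditions [25]. For each $x\in K\setminus S$, fix one active weight $\xi(x)$, and let $d(x)$ be the unit vector in the direction of $y(x)-x$.

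**Theorem 3.2** *Let $F$ be continuously differentiable near $K$. Suppose that* (P5) *holds for the weights $\xi(x)$, or that $\varphi$ is twice continuously differentiable. Let $\bar x\in S$, and assume that*

$$\langle d,\nabla F_\xi(\bar x)d\rangle+\chi\big(\bar x,-F_\xi(\bar x),d\big)>0 \tag{13}$$

*whenever $(\xi,d)$ is a limit of $(\xi(x_k),d(x_k))$ with $K\setminus S\ni x_k\to\bar x$. Then there is $\tau_0>0$ such that $d(x,S)\le\tau_0\sqrt{\phi_\gamma(x)}$ for all $x\in K$ near $\bar x$. If $K$ is compact and the assumption holds at every $\bar x\in S$, then $\sqrt{\phi_\gamma}$ has a global error bound.*

*Proof* Otherwise there are points $z_k\to\bar x$ in $K$ with $d(z_k,S)>k\sqrt{\phi_\gamma(z_k)}$. Ekeland's principle gives $x_k\in K$ that minimizes $\sqrt{\phi_\gamma}+\frac2k\|\cdot-x_k\|$ on $K$ and satisfies $\|x_k-z_k\|<\frac12d(z_k,S)$. Thus $x_k\notin S$ and $x_k\to\bar x$.

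Put $\xi_k=\xi(x_k)$. After passing to a subsequence, $(\xi_k,d(x_k))\to(\xi,d)$. Let $y_k,w_k,v_k$ be the vectors associated with $x_k$ and $F_{\xi_k}$, and set

$$r_k=\|w_k\|,\qquad p_k=\nabla_1\varphi(x_k,y_k)+\nabla_2\varphi(x_k,y_k).$$

The function $f_\gamma(\cdot,\xi_k)$ is continuously differentiable [18], with

$$\nabla f_\gamma(x_k,\xi_k)=-\nabla F_{\xi_k}(x_k)^Tw_k-v_k-\gamma p_k. \tag{14}$$

It majorizes $\phi_\gamma$ and agrees with it at $x_k$. So $x_k$ also minimizes $\sqrt{f_\gamma(\cdot,\xi_k)}+\frac2k\|\cdot-x_k\|$ on $K$. By Fermat's rule, some $v_k'\in N_K(x_k)$ satisfies

$$\big\|\nabla F_{\xi_k}(x_k)^Tw_k+v_k-v_k'+\gamma p_k\big\|\le\frac4k\sqrt{\phi_\gamma(x_k)}. \tag{15}$$

We have $y_k\to\bar x$ by Lemma 3.1, and $\nabla\varphi(\bar x,\bar x)=0$ by (P2). Hence both $v_k$ and $v_k'$ tend to $-F_\xi(\bar x)$.

Let $M_k=\langle v_k-v_k',w_k\rangle$. Since $\langle v_k',w_k\rangle\le0$, Proposition 2.1(i) gives $\phi_\gamma(x_k)\le M_k+ar_k^2$. Taking the inner product with $w_k$ in (15), we obtain

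$$q(x_k,\xi_k)r_k^2+M_k\le\frac4kr_k\sqrt{\phi_\gamma(x_k)}\le\frac2k\big((1+a)r_k^2+M_k\big). \tag{16}$$

We claim that $\liminf q(x_k,\xi_k)\ge\langle d,\nabla F_\xi(\bar x)d\rangle$. This is clear under (P5). If $\varphi$ is twice continuously differentiable, differentiate the identity $\nabla_2\varphi(x,x)=0$ and use the symmetry of the Hessian. This shows that the derivative of $\nabla_1\varphi+\nabla_2\varphi$ with respect to $y$ vanishes on the diagonal. Hence $p_k=o(r_k)$, and the claim follows.

Dividing (16) by $r_k^2$ and letting $k\to\infty$ now contradicts (13).

If $K$ is compact, then $S\ne\emptyset$. The ratio $d(\cdot,S)/\sqrt{\phi_\gamma}$ on $K\setminus S$ is bounded near every point of $K$, so it is bounded. □

**Corollary 3.2** *Let $F$ be continuously differentiable near $K$, and let* (P5) *hold for the weights $\xi(x)$. If*

$$\inf_{x\in K\setminus S}\Big\{\big\langle d(x),\nabla F_{\xi(x)}(x)d(x)\big\rangle+\kappa\big\|F_{\xi(x)}(x)\big\|\Big\}>0,$$

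*then $\sqrt{\phi_\gamma}$ has a global error bound.*

*Proof* For $\kappa=0$ apply Theorem 3.1 with $\nu=0$. For $\kappa>0$ the set $K$ is compact, and (13) follows from $\chi(\bar x,\bar v,d)\ge\kappa\|\bar v\|$. □

**Remark 3.2** Suppose that $K$ is given by finitely many inequalities $c_j\le0$, where the $c_j$ are convex and twice continuously differentiable, and that Slater's condition holds. Then the multipliers $\lambda^k$ that represent $v_k$ are bounded. Taylor's formula at $y_k$ gives

$$\langle v_k,y_k-x_k\rangle\ge\frac12\sum_j\lambda_j^k\big\langle y_k-x_k,\nabla^2c_j(\bar x)(y_k-x_k)\big\rangle-o(\|y_k-x_k\|^2).$$

The same estimate holds for $\langle v_k',x_k-y_k\rangle$ with the multipliers of $v_k'$. Hence (13) holds whenever

$$\Big\langle d,\Big(\nabla F_\xi(\bar x)+\sum_j\lambda_j\nabla^2c_j(\bar x)\Big)d\Big\rangle>0$$

for every Karush–Kuhn–Tucker multiplier $\lambda$ of the (VI) for $F_\xi$ at $\bar x$.

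We close with an example in which the curvature, the restriction to one direction and the choice of an active weight are all used.

**Example 3.1** Let $K$ be the unit ball of $R^3$, $C=R^2_+$, $e=(1,1)$ and $\gamma\varphi(x,y)=\frac12\|x-y\|^2$. For $-1<\mu\le0$ and $M>0$, let the rows of $F$ be $F_i(x)=(p_i(x_1),\mu x_2,1)$, where

$$p_1(t)=-\exp\big(-M\min\{t,0\}^2\big),\qquad p_2(t)=\exp\big(-M\max\{t,0\}^2\big).$$

Every Jacobian $\nabla F_\xi(x)$ is negative semidefinite, so (1) fails for every weight. Moreover, for each $\xi$, the least eigenvalue of $\nabla F_\xi$ over $K$ tends to $-\infty$ as $M\to\infty$. The set $S$ is not a singleton, because solutions for $F_1$ have $x_1>0$ and solutions for $F_2$ have $x_1<0$.

Let $\xi$ be active at $x\in K\setminus S$, and suppose that $w_1>0$. Lemma 3.1(ii) gives $\xi=(0,1)$. Since $v$ is a nonnegative multiple of $y$ and $v_1=-p_2(x_1)-w_1<0$, we get $x_1<y_1<0$. Hence $p_2'(x_1)=0$. In the same way, $w_1<0$ gives $\xi=(1,0)$ and $p_1'(x_1)=0$. In all cases, including $w_1=0$,

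$$q(x,\xi)=\mu\,\frac{w_2^2}{\|w\|^2}\ge\mu,\qquad\|F_\xi(x)\|\ge1.$$

Theorem 3.1 with $\kappa=\nu=1$ therefore yields

$$d(x,S)\le\frac{2+2\sqrt2}{1+\mu}\sqrt{\phi_\gamma(x)},\quad\forall x\in K,$$

with a modulus independent of $M$.
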